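# Dynamic Matching with Tracked Drivers: The Exact Worst-Case Ratio Under Time-Varying Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each match in a ride-sharing system determines where and when a driver becomes available again. We study $K$ drivers in $N$ areas facing Poisson demand. The arrival rates, rewards, acceptance probabilities and ride-time distributions are known, but vary arbitrarily with time. Suppose that no driver enters, that idle drivers do not quit, and that the platform may randomize the initial positions. We convert any feasible solution of the associated continuous linear program (CLP) into a policy that makes every planned match at exactly $\gamma$ times its planned rate, at every place and time. The constant $\gamma$ is explicit, depends only on $K$ and $N$, and is at least $1-\sqrt{N/K}$. For every $K$ and $N$, no larger fraction of the CLP value can be guaranteed. The policy withholds idle drivers for planned periods, which gives the nonstationary network an exact product form. By contrast, the closest driver policy and the usual CLP-based randomized policy can earn only about a fraction $1/N$ in the long run, however large the fleet. We also give explicit, weaker bounds for prescribed initial positions with drivers in every area, and for fleets with entry and abandonment in which a driver's expected number of rides is bounded.

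**Keywords:** ride sharing • dynamic matching • time-varying networks • product form • time reversal

## 1. Introduction

We consider a matching system whose supply circulates. Customers of several types arrive at time-varying rates. The controller may offer each customer an idle driver from one of $N$ areas, and the offer is accepted with a probability that depends on the area, the customer and the time. A matched driver later reappears, usually somewhere else. The objective is the expected total reward from matches.

Özkan and Ward (2020) analyze this system under the assumption that driver arrivals do not depend on earlier matches. They bound the reward by a continuous linear program (CLP), and show that randomizing offers according to its solution asymptotically maximizes the number of matches in a large market. Their concluding section writes down the CLP constraint for tracked drivers, their equation (21), and leaves that model open when parameters vary with time.

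Two things make the model hard. The sharp guarantees known for circulating fleets come from stationary product-form distributions, and a time-varying network has no steady state. Fluid limits apply on a fixed horizon, but random errors in the drivers' positions accumulate over longer ones. For example, suppose that the whole fleet is needed downtown every day, and that night traffic around the city is balanced on average. The CLP serves everybody. A platform that tries to do the same finds that its drivers gradually spread evenly over the city, and it eventually loses most of the daytime demand.

We show that a simple change removes both difficulties. A driver who becomes idle is kept out of service for as long as the fluid solution would keep her idle, and then joins a pool of ready drivers. With a suitable initial placement, the joint distribution of the pool sizes *does not change with time*, however the parameters vary.

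### 1.1. Contributions of This Paper

**An Exact Product Form for a Time-Varying Network.** Consider a closed fleet, with no entry and no quitting while idle, whose initial positions the controller chooses. Under our policy, each pool is nonempty with the same probability $\gamma$ at all times (Theorem 1). When the CLP has the same fleet size as the real system,

$$
\gamma=\frac{\sum_{r=0}^{K-1}\frac{K^r}{r!}\binom{K-r+N-2}{N-1}}{\sum_{r=0}^{K}\frac{K^r}{r!}\binom{K-r+N-1}{N-1}}\ \ge\ 1-\sqrt{N/K}.
$$

The result holds for every fleet size and horizon. It needs no smoothness, periodicity, connectivity or empty relocation during the horizon.

**The Exact Worst-Case Ratio.** In the same model, $\gamma$ is the largest fraction of the CLP value that can be guaranteed, for every $K$ and $N$ (Theorem 2). The worst case is approached with constant rates, so time variation adds nothing to the worst-case gap between the CLP and the stochastic system.

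**Prescribed Positions and Open Fleets.** If a closed fleet starts from given positions with at least $\kappa$ drivers in each area, the relative loss is at most $4\sqrt{\ln(4N)/\kappa}$ on every horizon (Theorem 3). With entry and abandonment, we prove a square-root loss bound when a driver's expected number of rides is bounded (Theorem 4). This covers the tracked model of Özkan and Ward (2020) with positive travel times.

**Failure of the Standard Policies.** In a periodic instance with some instantaneous rides, the closest driver (CD) policy and the CLP-based randomized policy earn at most about a fraction $1/N$ of the CLP value in the long run, for every $K$ (Theorem 5).

Section 2 gives the model and Section 3 the main results. Section 4 treats prescribed positions and open fleets, Section 5 evaluates the standard policies, and Section 6 concludes. All proofs are in the appendices.

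### 1.2. Literature Review

For constant rates and instantaneous rides, Waserhole and Jost (2016) obtain the steady-state ratio $K/(K+N-1)$ for throughput. Banerjee et al. (2022) extend it to many objectives and controls, and also give bounds with travel times. Braverman et al. (2019) prove asymptotic optimality of fluid-based routing in steady state, Benjaafar et al. (2022) study fleet sizing, and Elmachtoub and Shi (2026) prove tight guarantees for static policies. These steady-state models are closed networks in the sense of Gordon and Newell (1967) and Baskett et al. (1975). Our constant is the classical availability in a balanced network of that kind. The new fact is that it can be attained at every instant under arbitrary time variation.

With time-varying parameters, Özkan and Ward (2020) prove fixed-horizon asymptotic optimality for untracked drivers. Chandrasekaran (2026) proves a large-fleet optimality result for relocating trucks. Kanoria and Qian (2024) give finite-fleet bounds for closed networks without knowing the rates, provided that the rates vary slowly. We know of no earlier sharp guarantee for a network with arbitrary time variation.

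The closest result concerns reusable resources that do not move. Aminian et al. (2026) develop online rounding schemes that start from a simulated stationary state. They report that a companion paper obtains the ratio $\mathbf P(Y<K\mid Y\le K)$, where $Y$ is Poisson with mean $K$, under nonhomogeneous Poisson demand. This is our $\gamma$ for $N=1$, and we do not claim that case. In a network there is the further difficulty that a lost ride removes future supply from another area.

Our proof uses time reversal, as in Kelly (1979), applied to entire nonstationary histories. It combines two known ideas. Infinite-server networks preserve Poisson distributions under time-varying input (Massey and Whitt 1993). A single-server queue can be stabilized by keeping its arrival and service rates proportional (Whitt 2015). Holding drivers splits each area into one node of each kind.

### 1.3. Notation and Terminology

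Let $\mathbb N=\{0,1,\dots\}$, $|b|=\sum_i b_i$, and $0^0=1$. The unit mass at zero is $\delta_0$. A $\mathrm{Geom}(\rho)$ variable equals $b\in\mathbb N$ with probability $(1-\rho)\rho^b$. All rate and reward functions are deterministic, bounded, nonnegative and Borel measurable.

## 2. The Ride-Sharing Model

The horizon is $[0,T]$ and the areas are $\mathcal N=\{1,\dots,N\}$. Customers of finitely many types $j$ arrive as independent Poisson processes with rates $\mu_j(t)$. A type $j$ customer who is offered a driver from area $i$ at time $t$ accepts with probability $\bar F_{ij}(t)$, and the match earns $w_{ij}(t)$. Unmatched customers are lost.

The area and time at which a matched driver next becomes idle are drawn from a probability kernel $P_{ij}(t;\cdot)$ on $(\mathcal N\times[t,\infty))\cup\{\partial\}$. The outcome $\partial$ means that she never returns. Ride times include pickup and may be zero. Acceptances and ride outcomes use independent randomness.

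New drivers enter area $i$ as an independent Poisson process with rate $\lambda_i(t)$, and each idle driver there quits at rate $\theta_i(t)$. Let $Q_i(t)$ be the number of idle drivers in area $i$. All drivers present at time zero are idle.

The model is **closed** if $\lambda=\theta=0$, and then $K\ge1$ denotes the initial number of drivers. The start is **free** if the controller chooses their initial areas, possibly at random. It is **prescribed** if $Q(0)\in\mathbb N^N$ is given.

The model of Özkan and Ward (2020) is the case $P_{ij}(t;\{\partial\})=1$. Their tracked model is the case of deterministic destinations and ride times.

### 2.1. Admissible Policies

Let $X_{ij}(t)\in\{0,1\}$ indicate that a type $j$ customer arriving at time $t$ would be offered a driver from area $i$. A policy is **admissible** if:

- $X$ is predictable with respect to the system's history and the controller's independent randomization;
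- $\sum_iX_{ij}(t)\le1$;
- $X_{ij}(t)=0$ whenever $Q_i(t-)=0$.

The controller knows the parameters. We write $R$ for the total reward from matches made in $[0,T]$.

## 3. A Worst-Case Optimal CLP-Based Matching Policy

### 3.1. A CLP Upper Bound

Choose initial masses $q_i(0)\ge0$ and Borel functions $x_{ij}(t)\ge0$ with $\sum_ix_{ij}(t)\le1$. The planned matching rates are

$$f_{ij}(t)=\mu_j(t)\bar F_{ij}(t)x_{ij}(t),\qquad f_i(t)=\sum_jf_{ij}(t).$$

The planned arrivals of idle drivers to area $i$ form the measure on $[0,T]$ given by

$$
A_i(du)=q_i(0)\delta_0(du)+\lambda_i(u)\,du+\sum_{k,j}\int_0^T f_{kj}(t)P_{kj}(t;\{i\}\times du)\,dt. \tag{1}
$$

The CLP maximizes $v=\sum_{i,j}\int_0^Tw_{ij}(t)f_{ij}(t)\,dt$ subject to

$$
q_i(t)=A_i[0,t]-\int_0^tf_i(s)\,ds-\int_0^t\theta_i(s)q_i(s)\,ds\ \ge0,\qquad i\in\mathcal N,\ t\in[0,T]. \tag{2}
$$

We call a feasible solution a **plan**, $v$ its value, and $m=|q(0)|$ its **mass**. Let $V(m)$ be the optimal value over plans of mass $m$. For a prescribed start, let $V_0$ be the optimal value with $q(0)=Q(0)$.

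**Lemma 1.** *Both optima are attained. Every admissible policy satisfies $\mathbf ER\le V(K)$ in the closed model with a free start, and $\mathbf ER\le V_0$ with a prescribed start.*

### 3.2. A CLP-Based Holding Policy

Fix a plan and set

$$
\Theta_i(t)=\int_0^t\theta_i(s)\,ds,\qquad a_i(t)=\int_{[0,t]}e^{\Theta_i(u)}A_i(du),\qquad d_i(t)=\int_0^te^{\Theta_i(s)}f_i(s)\,ds,
$$

with $a_i(0-)=0$. Solving the linear equation in (2) gives

$$e^{\Theta_i(t)}q_i(t)=a_i(t)-d_i(t), \tag{3}$$

so feasibility means that $d_i\le a_i$. In the closed model, $a_i$ and $d_i$ are the cumulative planned arrivals and departures.

**Definition 1 (Holding Rule).** Each idle driver is either *held* or in the *pool* of her area. Let $B_i(t)$ be the size of pool $i$.

1. A driver who becomes idle in area $i$ at time $u$ draws an independent uniform $U\in(0,1)$ and receives the ticket
$$y=a_i(u-)+U\,[a_i(u)-a_i(u-)].$$
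She is held until $s=\inf\{t\in[u,T]:d_i(t)\ge y\}$, where $\inf\emptyset=\infty$. If she has not quit, she is then *released* into pool $i$.
2. A type $j$ customer arriving at time $t$ is directed to area $i$ with probability $x_{ij}(t)$, and to no area with the remaining probability. She is offered a driver from the selected pool if it is nonempty. Held drivers are never offered.

Let $H_i(u;ds)$ be the subprobability distribution on $[u,T]$ of the release time in step 1, counting only drivers who have not quit. The next lemma says that holding reshapes the planned arrivals into the planned departures.

**Lemma 2.** *For every area $i$, $\int A_i(du)H_i(u;ds)=f_i(s)\,ds$ on $[0,T]$.*

For a plan of mass $m$, define

$$
G_K=\sum_{r=0}^K\frac{m^r}{r!}\binom{K-r+N-1}{N-1},\qquad \gamma(K,N,m)=\frac{G_{K-1}}{G_K},
$$

and the probability distribution

$$
\pi(b)=\frac1{G_K}\,\frac{m^{K-|b|}}{(K-|b|)!},\qquad b\in\mathbb N^N,\ |b|\le K. \tag{4}
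$$

**Definition 2 (Holding Policy).** In the closed model with a free start, draw $B(0)$ from $\pi$. Place each of the other $K-|B(0)|$ drivers independently in area $i$ with probability $q_i(0)/m$, and treat her as becoming idle at time zero. Then apply the holding rule.

This policy is admissible. It needs to observe only whether the selected pool is empty.

**Theorem 1.** *In the closed model with a free start, use the holding policy for any plan of mass $m\ge0$, and let $\gamma=\gamma(K,N,m)$. Then $B(t)$ has distribution $\pi$ for every $t\in[0,T]$, and*

$$\mathbf P(B_i(t)>0)=\gamma\quad\text{for all }i\text{ and }t.$$

*The expected number of matches between area $i$ and type $j$ in any interval $I\subseteq[0,T]$ is $\gamma\int_If_{ij}(t)\,dt$. In particular, $\mathbf ER=\gamma v$.*

The proof is in Appendix A. Balanced instantaneous rides need no fluid mass, and $\gamma(K,N,0)=K/(K+N-1)$ recovers the classical steady-state ratio.

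### 3.3. The Exact Worst-Case Ratio

**Theorem 2.** *Fix $K,N\ge1$ and $m>0$. Over all closed instances with a free start, $N$ areas, any finite horizon, and $V(m)>0$,*

$$
\inf_{\text{instances}}\ \sup_{\text{admissible policies}}\ \frac{\mathbf ER}{V(m)}=\gamma(K,N,m).
$$

*The infimum is unchanged if the rates must be constant and the ride times deterministic. It is also unchanged if the controller knows all customer arrivals in advance.*

The proof is in Appendix B. The constant satisfies the following estimates.

**Lemma 3.** *For $m>0$ and $\gamma=\gamma(K,N,m)$, we have $K\le\gamma m+N\gamma/(1-\gamma)$. Moreover,*

$$\tfrac14\min\{1,\sqrt{N/K}\}\le1-\gamma(K,N,K)\le\sqrt{N/K}.$$

Lemma 1, Theorem 1 and Lemma 3 give the next result.

**Corollary 1.** *Consider the closed model with a free start.*

1. *The holding policy for an optimal plan of mass $K$ earns at least $1-\sqrt{N/K}$ times the expected reward of any admissible policy.*
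2. *Suppose that a plan of mass $m>0$ serves all demand, and let $\alpha\in(0,1)$. If $K\ge\alpha m+N\alpha/(1-\alpha)$, then its holding policy serves each customer type with probability at least $\alpha$ throughout the horizon.*

**Remark 1 (Customer Prices).** An offer may include a price $p$ from a finite menu, with the acceptance probability, reward and ride kernel depending on $p$. Replacing $(i,j)$ by $(i,j,p)$ leaves the proofs unchanged. Theorems 1 and 2 therefore also apply to joint customer pricing and matching.

**Remark 2 (Free Start).** Suppose that empty drivers can reach any area within time $\Delta$. At time zero, simulate the holding policy on $[0,\Delta]$ with artificial customers. Send each real driver to the area where her simulated counterpart is idle at time $\Delta$, or will next be idle, and continue from the simulated state. The conclusions of Theorem 1 about pools and matching rates then hold after time $\Delta$, from any initial positions.

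## 4. Prescribed Initial Positions and Open Fleets

The results of this section use no empty relocation. Their proofs are in Appendix C.

### 4.1. Prescribed Initial Positions

**Theorem 3.** *Consider the closed model with a prescribed start, and suppose that $Q_i(0)\ge\kappa\ge1$ for all $i$. There is an admissible policy with*

$$\mathbf ER\ge\Big(1-4\sqrt{\ln(4N)/\kappa}\Big)V_0.$$

The order $\kappa^{-1/2}$ is necessary already for $N=1$, by Theorem 2 and Lemma 3.

Some assumption on the initial positions is also necessary. Put all drivers in area 1, and let customers accept only drivers from their own area. A Poisson number of customers with mean $\delta<1$ request rides to area 2, with reward zero. After these rides end, a Poisson number with mean $\delta$ request rides from area 2, with reward $1/\delta$. Then $V_0=1$, whereas $\mathbf ER\le\delta$ for every policy and fleet size.

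### 4.2. Driver Entry and Abandonment

**Theorem 4.** *Consider a prescribed start with arbitrary $\lambda$ and $\theta$. Suppose that $w_{ij}\le\bar w$ and that, for some integer $L\ge1$, one of the following holds:*

*(a) $P_{ij}(t;\{\partial\})\ge1/L$ for all $i,j,t$;*

*(b) every ride takes at least $T/L$.*

*Let $C=\sum_i\big(\tfrac54+\Theta_i(T)\big)$. There is an admissible policy with*

$$\mathbf ER\ge V_0-2\sqrt{\bar w\,L\,C\,V_0}.$$

Multiplying $\lambda$, $\mu$ and $Q(0)$ by a market size $n$ multiplies $V_0$ by $n$, so the relative loss is $O(n^{-1/2})$. Case (b) thus gives asymptotic optimality for the tracked model of Özkan and Ward (2020) with positive travel times, including weighted objectives. In case (a), the relative bound is uniform over $T\ge1$ if $\theta$ is uniformly bounded and $V_0$ is at least a fixed positive multiple of $nT$.

## 5. Performance Evaluation

We compare holding with two policies from Özkan and Ward (2020). The CD policy offers a closest idle driver, where a customer's own area is the closest one. The randomized policy selects area $i$ with probability $x_{ij}(t)$ and offers any idle driver there.

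**Theorem 5.** *Fix $N\ge2$ and $\varepsilon>0$. There is a closed periodic instance with unit rewards and some instantaneous rides, whose customer rates are proportional to $K$ and whose other parameters do not depend on $K$, with the following property. For every $K$ and every initial placement, the CD policy and the randomized policy for any optimal plan of mass $K$ satisfy*

$$\limsup_{T\to\infty}\frac{\mathbf ER}{V(K)}\le\frac1N+\varepsilon,$$

*where $T$ runs through multiples of the period.*

The proof is in Appendix C. In the same instance, the holding policy has ratio at least $1-\sqrt{N/K}$ on every horizon.

## 6. Concluding Remarks

For a closed fleet with a free start, every time-varying fluid plan can be implemented at an exact, explicit fraction of its planned rates, and that fraction is optimal in the worst case. Optimality here is measured against the CLP. On a particular instance, another policy may do better.

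We have not addressed how to solve a general CLP, although Theorem 1 applies to any feasible plan. One case is elementary. Suppose that the model is closed, that its data are constant on the cells of a uniform time grid, and that ride durations are multiples of the grid step. Averaging $x$ over each cell preserves the value and the queue lengths at grid points, and makes $q$ linear between them. The CLP is then a finite linear program.

Two questions remain open: whether the logarithm in Theorem 3 is necessary, and what the exact worst-case ratio is when idle drivers quit.

## Appendix A. Proof of Theorem 1

We first analyze a system with a random number of drivers and then condition on that number. We allow entry and abandonment, because Theorem 4 needs them.

### A.1. An Auxiliary System

Fix a plan and $\rho\in(0,1)$. The *auxiliary system* follows the holding rule, with drivers supplied as follows.

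- The initial pool sizes are independent $\mathrm{Geom}(\rho)$ variables.
- Independently, drivers appear in area $i$ as a Poisson random measure with intensity $\rho\,[q_i(0)\delta_0(du)+\lambda_i(u)du]$. They draw tickets as in Definition 1.
- Further drivers are *inserted* directly into pool $i$ at rate $\rho\,\theta_i(t)(B_i(t-)+1)$.

Every idle driver, held or not, quits at rate $\theta_i(t)$. The system is nonexplosive, because matching rates are bounded and insertion rates are linear in the pool sizes.

**Proposition A.1.** *For each $\tau\in[0,T]$, the variables $B_1(\tau),\dots,B_N(\tau)$ are independent and $\mathrm{Geom}(\rho)$. In the closed model, let $M(\tau)$ count the drivers outside the pools, including those who will never return. Then $M(\tau)$ is Poisson with mean $\rho m$ and is independent of $B(\tau)$.*

**Proof.** The case $\tau=0$ holds by construction. Fix $\tau>0$ and let $E=\mathcal N\times(0,\tau)$.

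*Step 1: Links.* Describe each spell that a driver spends outside the pools by a *link* $(o,e)$. Its origin $o\in E$ is the area and time of the match that starts the spell. For a driver who appears from outside by time $\tau$, we set $o=\mathrm{in}$. Its end $e\in E$ is the area and time of her next release. If she is not released before $\tau$, we set $e=\mathrm{out}$.

Define a finite measure $J$ on links as the sum of two parts:

- Take origin $(i,t)$ and type $j$ with weight $f_{ij}(t)\,dt$. Draw the ride outcome from $P_{ij}(t;\cdot)$, and obtain the end by applying the holding kernel at the destination.
- Take origin $\mathrm{in}$ and a point $(i,u)$, $u\le\tau$, with weight $q_i(0)\delta_0(du)+\lambda_i(u)du$. Obtain the end by applying $H_i(u;\cdot)$.

By construction, the origin marginal of $J$ on $E$ is $f_i(t)\,dt$. By (1) and Lemma 2, the end marginal on $E$ is the same, and releases at exactly $0$ or $\tau$ have measure zero. Thus

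$$
J\big(o\in\{i\}\times dt\big)=J\big(e\in\{i\}\times dt\big)=f_i(t)\,dt. \tag{A.1}
$$

It follows that $J(o=\mathrm{in})=J(e=\mathrm{out})$. Call this number $c$. In the closed model $c=m$. Also, no link ends before it starts.

Any finite $J$ with these properties, together with $\theta$ and $\rho$, defines a *link system*:

- At time zero, draw independent $\mathrm{Geom}(\rho)$ pool sizes and an independent Poisson family of links with intensity $\rho J|_{\{o=\mathrm{in}\}}$.
- Links with origin $(i,t)$ are created with intensity $\mathbb I(B_i(t-)>0)$ relative to $J$.
- Each origin in $E$ lowers its pool by one, and each end in $E$ raises its pool by one.
- Pool $i$ has insertions at rate $\rho\theta_i(B_i+1)$ and quits at rate $\theta_iB_i$.

The pools of the auxiliary system form the link system of $J$. Indeed, a driver's ride outcome, ticket and patience while held use independent randomness, so they may be sampled when her link is created.

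*Step 2: The density of a history.* For a finite measure $\nu$, let $\Lambda_\nu=\sum_{n\ge0}\nu^{\otimes n}/n!$, viewed as a measure on finite multisets. We use two standard facts.

First, a Poisson random measure with intensity $\rho\nu$ has density $e^{-\rho|\nu|}\rho^n$ with respect to $\Lambda_\nu$, where $n$ is the number of points and $|\nu|$ is the total mass.

Second, consider a nonexplosive marked point process with predictable intensity $r$ relative to a finite measure $\nu$ whose time marginal is nonatomic. Given its initial data, it has density $\exp(-\int r\,d\nu)\prod_z r(z)$ with respect to $\Lambda_\nu$, where $z$ runs over its points. This follows by multiplying the conditional densities of successive points; see Jacod (1975).

A history is $h=(b,\omega,\omega_+,\omega_-)$. Here $b\in\mathbb Z^N$ is the initial pool vector, $\omega$ is the multiset of links, and $\omega_+,\omega_-\subset E$ are the insertions and the quits from pools. Any history determines a right-continuous path $B$ by counting. Take the reference measure

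$$\text{counting measure on }\mathbb Z^N\ \otimes\ \Lambda_J\otimes\Lambda_{\theta_i(t)dt}\otimes\Lambda_{\theta_i(t)dt}.$$

By (A.1), almost every history has distinct event times, except that a single link may start and end at the same time.

Call a history *valid* if $b\ge0$ and $B_i(t-)\ge1$ at every origin or quit $(i,t)$. Equivalently:

$$
B(t)\ge0\text{ for all }t,\quad\text{and}\quad B_i(t)\ge1\text{ at every link with }o=e=(i,t). \tag{A.2}
$$

Let $n_{\rm in}$ and $n_{\rm out}$ count the links with origin $\mathrm{in}$ and with end $\mathrm{out}$, respectively. By the two facts above, the density is zero on invalid histories, and on valid histories it is

$$
\begin{aligned}
p(h)={}&(1-\rho)^Ne^{-\rho c}\,\rho^{\,|b|+n_{\rm in}+|\omega_+|}\prod_{(i,t)\in\omega_+}B_i(t)\prod_{(i,t)\in\omega_-}B_i(t-)\\
&\times\exp\Big(-\sum_i\int_0^\tau\big[f_i\,\mathbb I(B_i>0)+\theta_iB_i+\rho\theta_i(B_i+1)\big]dt\Big).
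\end{aligned}\tag{A.3}
$$

*Step 3: Reversal.* Define $h^*$ by replacing every time $t$ with $\tau-t$ and exchanging origins with ends, $\mathrm{in}$ with $\mathrm{out}$, and insertions with quits. Its initial vector is $B(\tau)$, so its path is $B^*(t)=B((\tau-t)-)$, with $B(0-)=b$.

Let $J^*$ be the image of $J$ under this reversal, and put $f^*(t)=f(\tau-t)$ and $\theta^*(t)=\theta(\tau-t)$. Because the two marginals in (A.1) agree, $J^*$ satisfies (A.1) with $f^*$ and has the same constant $c$. Its links do not end before they start. Hence $(J^*,\theta^*,\rho)$ defines a link system, whose density $p^*$ is given by (A.3) with starred data.

The map $h\mapsto h^*$ carries one reference measure to the other, since for fixed $\omega,\omega_+,\omega_-$ the map $b\mapsto B(\tau)$ is a translation of $\mathbb Z^N$. We check that $p^*(h^*)=p(h)$ factor by factor:

- Condition (A.2) is invariant under reversal.
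- The integral in the exponential is unchanged.
- The two products are exchanged, because the pool size just after an insertion becomes the pool size just before a quit.
- The power of $\rho$ is unchanged, because counting the jumps of $|B|$ gives
$$|b|+n_{\rm in}+|\omega_+|=|B(\tau)|+n_{\rm out}+|\omega_-|.$$

The reversed history therefore has the law of the starred link system. In that system, the initial pools are independent $\mathrm{Geom}(\rho)$ variables, and the number of links with origin $\mathrm{in}$ is an independent Poisson variable with mean $\rho c$. These quantities are $B(\tau)$ and $n_{\rm out}$. In the closed model, $n_{\rm out}=M(\tau)$ and $c=m$. ∎

### A.2. Conditioning on the Fleet Size

In the closed auxiliary system, $|B(t)|+M(t)$ is constant in $t$. By Proposition A.1, for $|b|\le K$,

$$
\mathbf P\big(B(t)=b,\ M(t)=K-|b|\big)=(1-\rho)^Ne^{-\rho m}\rho^K\frac{m^{K-|b|}}{(K-|b|)!}.
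$$

Condition on the event that there are $K$ drivers, which is determined at time zero. Then $B(t)$ has law $\pi$ for every $t$. Given $M(0)$, the initially held drivers are placed independently with probabilities $q_i(0)/m$. The conditioned system is therefore exactly the system of Definition 2.

Subtracting one from $b_i$ in (4) shows that $\pi(b_i\ge1)=G_{K-1}/G_K=\gamma$. Matches between area $i$ and type $j$ have intensity $f_{ij}(t)\mathbb I(B_i(t-)>0)$. Taking expectations and integrating proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

Theorem 1, applied to an optimal plan, shows that the infimum is at least $\gamma=\gamma(K,N,m)$.

For the converse, arrange the areas in a cycle and put $\ell=m/N$. Type $i$ customers arrive at rate one and accept exactly the drivers from area $i$. Each ride earns one, takes time $\ell$, and ends in area $i+1\pmod N$. The plan with $q_i(0)=\ell$ that serves everybody has $q_i(t)=(\ell-t)^+$. Hence $V(m)=NT$.

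For this plan, $a_i(t)=\max\{\ell,t\}$ and $d_i(t)=t$. All initially held drivers are released by time $\ell$, and a driver who finishes a ride is released at once. After time $\ell$, the holding policy therefore serves every customer whose area has an idle driver.

Run any other rule on the same customer arrivals. It may use future arrivals both for dispatch and for its initial placement $Q'(0)$. Let $S_i(t)$ and $S'_i(t)$ count the matches in area $i$ by time $t$ under the holding policy and the other rule. Let $Z$ be the number of customers arriving by time $\ell$. Since $|Q'(0)|=|Q(0)|=K$, we can choose integers $c_i$ with

$$c_i-c_{i-1}=Q_i'(0)-Q_i(0),\qquad\min_ic_i=Z.$$

Summing along arcs of the cycle gives $c_i\le Z+K$.

We claim that almost surely $S'_i(t)\le S_i(t)+c_i$ for all $i$ and $t$. This is clear for $t\le\ell$. Suppose that the first violation occurs in area $i$ at time $t>\ell$. The other rule then serves a customer whom the holding policy loses, so the holding policy has no idle driver in area $i$. Almost surely no ride ends at a customer's arrival time, and thus

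$$S_i(t)=Q_i(0)+S_{i-1}(t-\ell).$$

It follows that

$$
S_i'(t)\le Q_i'(0)+S'_{i-1}(t-\ell)\le Q_i'(0)+S_{i-1}(t-\ell)+c_{i-1}=S_i(t)+c_i,
$$

which is a contradiction.

Since $\mathbf EZ\le m$, Theorem 1 bounds the other rule's expected reward by $\gamma NT+N(m+K)$. Divide by $NT$ and let $T\to\infty$. ∎

## Appendix C. Proofs of Theorems 3, 4, and 5

For Theorems 3 and 4, take an optimal plan with $q(0)=Q(0)$. In its auxiliary system, the initial number of drivers in area $i$ is $Y_i=B_i(0)+W_i$, where $W_i$ is Poisson with mean $\rho Q_i(0)$ and is independent of $B_i(0)$.

### C.1. Proof of Theorem 3

Let $\eta=\sqrt{\ln(4N)/\kappa}$. We may assume that $\eta<1/4$. Choose $\rho=(1-\eta)^2$ and $z=1/(1-\eta)$. Markov's inequality gives

$$
\mathbf P\big(Y_i>Q_i(0)\big)\le z^{-Q_i(0)}\,\frac{1-\rho}{1-\rho z}\,e^{\rho Q_i(0)(z-1)}\le e^{-\eta Q_i(0)}\cdot2\cdot e^{\eta(1-\eta)Q_i(0)}\le\frac1{2N}.
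$$

Thus the event $\mathcal E=\{Y_i\le Q_i(0)\text{ for all }i\}$ has probability at least $1/2$.

Draw the auxiliary initial state conditionally on $\mathcal E$. Use $Y_i$ of the real drivers in area $i$, never offer the others, and apply the holding rule. By Proposition A.1,

$$\mathbf P(B_i(t)=0\mid\mathcal E)\le2(1-\rho)\le4\eta.$$

The expected matching rates are therefore at least $(1-4\eta)f_{ij}(t)$. Since rewards are nonnegative, the theorem follows. ∎

### C.2. Proof of Theorem 4

We may assume that $V_0>0$. Let $k=\rho/(1-\rho)$. The controller runs the auxiliary system with a mixture of real and fictitious drivers:

- Of the $Y_i$ initial drivers in area $i$, $\min\{Y_i,Q_i(0)\}$ are real and the rest are fictitious.
- Each real entrant is included independently with probability $\rho$.
- All inserted drivers are fictitious.

Real drivers who are not included are never offered. When the rule selects a fictitious driver, no real offer is made, and the controller simulates the acceptance and the ride. It also simulates the quitting of fictitious drivers. This policy is admissible, and the combined process has the law of the auxiliary system.

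By Proposition A.1, real and fictitious drivers together earn $\rho V_0\ge V_0-V_0/k$ in expectation. It remains to bound the fictitious share.

For $g>0$, we have $(x-g)^+\le x^2/(4g)$. Taking $x=W_i-\rho Q_i(0)$ and $g=(1-\rho)Q_i(0)$ gives $\mathbf E(W_i-Q_i(0))^+\le k/4$. This also holds when $Q_i(0)=0$. Since $\mathbf EB_i(0)=k$, area $i$ starts with at most $5k/4$ fictitious drivers in expectation. By Proposition A.1, its expected number of insertions is

$$\int_0^T\rho\,\theta_i(t)(k+1)\,dt=k\,\Theta_i(T).$$

The expected total number of fictitious drivers is thus at most $kC$.

In case (a), each fictitious ride has outcome $\partial$ with conditional probability at least $1/L$, and each driver has at most one such ride. In case (b), a driver starts at most $L$ rides in $(0,T)$. In both cases, the expected number of fictitious rides is at most $LkC$. Hence

$$\mathbf ER\ge V_0-V_0/k-\bar wLkC.$$

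Choose $k=\sqrt{V_0/(\bar wLC)}$. ∎

### C.3. Proof of Theorem 5

Choose an integer $r\ge1/\varepsilon$, and let the period be $2r+1$. Customers accept exactly the drivers from their own area. Each period has two parts.

- **Day.** In each window $[2l,2l+1)$, $l=0,\dots,r-1$, customers arrive in area 1 at rate $K$. Their rides take one time unit and return to area 1.
- **Night.** During $[2r,2r+1)$, customers arrive in each area $i$ at rate $K/N$. Their rides are instantaneous and end in area $i+1\pmod N$.

The plan that starts with mass $K$ in area 1 and serves all demand is feasible. It earns $(r+1)K$ per period, so every optimal plan serves all demand. Both policies in the theorem therefore match a customer exactly when her area has an idle driver.

Each day leaves the drivers' positions unchanged. At night, the vector of positions is an irreducible Markov chain on $\{b\in\mathbb N^N:|b|=K\}$, in which $b$ moves to $b-e_i+e_{i+1}$ at rate $K/N$ if $b_i>0$. Here $e_i$ is the $i$th unit vector. The rates into a state and the rates out of it both sum to $K/N$ times its number of nonempty areas, so the uniform distribution is invariant.

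The expected number of drivers in area 1 at the start of a day therefore converges to $K/N$, from any initial placement. Each of these drivers makes at most $r$ daytime rides, and the expected number of night rides is at most $K$. The limiting ratio is at most

$$\frac{rK/N+K}{(r+1)K}\le\frac1N+\varepsilon.\qquad∎$$

## Appendix D. Lemma Proofs

### D.1. Proof of Lemma 1

Under an admissible policy, the matches between area $i$ and type $j$, marked with their ride outcomes, have compensator $\mu_j(t)\bar F_{ij}(t)X_{ij}(t)P_{ij}(t;\cdot)\,dt$. Quits have compensator $\theta_i(t)Q_i(t-)\,dt$. Take expectations in the balance equation for idle drivers. This shows that $x_{ij}(t)=\mathbf EX_{ij}(t)$ and $q_i(t)=\mathbf EQ_i(t)$ satisfy (1) and (2), and that this plan has value $\mathbf ER$.

For existence, the candidate pairs $(q(0),x)$ form a compact set when $x$ carries the weak-* topology of $L^\infty$. By (1) and (3), the objective and each $q_i(t)$ are continuous affine functions on this set. The feasible subset is closed and contains a point with $x=0$, so the maximum is attained. ∎

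### D.2. Proof of Lemma 2

Give $(u,U)$ the measure $e^{\Theta_i(u)}A_i(du)\,dU$. By the quantile transform, the ticket $y$ is distributed as Lebesgue measure on $[0,a_i(T)]$, and $u=\inf\{t:a_i(t)\ge y\}$ almost everywhere. For $t<u$, we then have $d_i(t)\le a_i(t)<y$. Since $d_i$ is continuous and nondecreasing,

$$\{s\le t\}=\{y\le d_i(t)\}$$

up to a null set. This set has measure $d_i(t)$. The image measure of $s$ on $[0,T]$ is therefore $e^{\Theta_i(s)}f_i(s)\,ds$.

A driver remains from $u$ to $s$ with probability $e^{\Theta_i(u)-\Theta_i(s)}$. Thus, for every bounded Borel function $g$,

$$
\iint g(s)H_i(u;ds)A_i(du)=\int_0^Tg(s)e^{-\Theta_i(s)}\,e^{\Theta_i(s)}f_i(s)\,ds=\int_0^Tg(s)f_i(s)\,ds.\qquad∎
$$

### D.3. Proof of Lemma 3

Let $S=|B|$, where $B$ has law $\pi$. Write $p_s=\mathbf P(S=s)$ and $\sigma=\mathbf ES$. From (4),

$$K-\sigma=\gamma m,\qquad m(s+1)p_{s+1}=(s+N)(K-s)p_s\quad(0\le s\le K).$$

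Summing the second identity and applying Jensen's inequality gives

$$
m\sigma=\mathbf E[(S+N)(K-S)]\le(\sigma+N)(K-\sigma)=(\sigma+N)\gamma m. \tag{D.1}
$$

Since $m>0$, we have $\gamma<1$ and $\sigma\le N\gamma/(1-\gamma)$. This proves the first assertion. For $m=K$, it reads $K(1-\gamma)^2\le N\gamma$, which gives the upper bound on $1-\gamma$.

For the lower bound, the equality in (D.1) with $m=K$ becomes $\mathbf ES^2+N\sigma=NK$. The ratios $p_{s+1}/p_s$ are nonincreasing. Hence, conditionally on $S\ge a$, the variable $S-a$ is stochastically smaller than $S$, that is,

$$\mathbf P(S\ge a+b)\le\mathbf P(S\ge a)\,\mathbf P(S\ge b).$$

Summing over $a,b\ge1$ yields $\mathbf E[S(S-1)]\le2\sigma^2$. Therefore $NK\le2\sigma^2+2N\sigma$, so either $\sigma\ge\sqrt{NK}/2$ or $\sigma\ge K/4$. The result follows from $1-\gamma=\sigma/K$. ∎

## References

Aminian MR, Niazadeh R, Nuti P (2026) Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. Preprint, arXiv:2603.21532.

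Banerjee S, Freund D, Lykouris T (2022) Pricing and optimization in shared vehicle systems: An approximation framework. *Oper. Res.* 70(3):1783–1805.

Baskett F, Chandy KM, Muntz RR, Palacios FG (1975) Open, closed, and mixed networks of queues with different classes of customers. *J. ACM* 22(2):248–260.

Benjaafar S, Wu S, Liu H, Gunnarsson EB (2022) Dimensioning on-demand vehicle sharing systems. *Management Sci.* 68(2):1218–1232.

Braverman A, Dai JG, Liu X, Ying L (2019) Empty-car routing in ridesharing systems. *Oper. Res.* 67(5):1437–1452.

Chandrasekaran A (2026) Certified-gap dual-price policies for real-time truckload bid acceptance with relocating, clock-constrained resources. Preprint, arXiv:2607.16891.

Elmachtoub AN, Shi J (2026) Tight guarantees for static policies in vehicle sharing networks. Preprint, arXiv:2610.13089.

Gordon WJ, Newell GF (1967) Closed queuing systems with exponential servers. *Oper. Res.* 15(2):254–265.

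Jacod J (1975) Multivariate point processes: Predictable projection, Radon–Nikodym derivatives, representation of martingales. *Z. Wahrsch. Verw. Gebiete* 31:235–253.

Kanoria Y, Qian P (2024) Blind dynamic resource allocation in closed networks via mirror backpressure. *Management Sci.* 70(8).

Kelly FP (1979) *Reversibility and Stochastic Networks* (Wiley, Chichester, UK).

Massey WA, Whitt W (1993) Networks of infinite-server queues with nonstationary Poisson input. *Queueing Systems* 13:183–250.

Özkan E, Ward AR (2020) Dynamic matching for real-time ride sharing. *Stochastic Systems* 10(1):29–70.

Waserhole A, Jost V (2016) Pricing in vehicle sharing systems: Optimization in queuing networks with product forms. *EURO J. Transportation Logist.* 5(3):293–320.

Whitt W (2015) Stabilizing performance in a single-server queue with time-varying arrival rate. *Queueing Systems* 81:341–378.
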